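# Lower Bounds for Robust Bayesian Verification with Shared Transition Rates

Claude

*Autonomous unpublished manuscript*

**Abstract – An autonomous robot can verify its mission at runtime by learning an interval for each unknown rate of a continuous-time Markov model, and then bounding its failure probability over these intervals. To be trusted, this bound should be at least the posterior probability of failure. Here we prove lower bounds on the intervals that this requires when rates are shared between transitions. We assume independent posteriors and exact interval analysis, in which a shared rate has one value throughout the model. For every posterior and every closed interval that omits some of its mass, we construct a model whose verified failure probability is arbitrarily close to 0 and whose posterior failure probability is arbitrarily close to 1. The model has many rates, but each labels at most three transitions. We then consider the partial priors of Zhao et al., with $m$ cells covering the positive axis and no event observed in time $t$. For $d$ rates on at most $k$ transitions each, the least valid upper rate bound is their estimate when $k=1$, grows with $d$ as $(\ln d+O(\ln\ln d))/t$ when $2\le k<m$, and is infinite when $k\ge m$.**

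## 1 Introduction

Robots that work far from their operators must decide for themselves whether a plan is safe. Probabilistic model checking supports such decisions, but it needs the rates at which tasks succeed and failures occur. These rates are seldom known before the mission starts.

Zhao et al. [1] address this problem with two estimators. Bayesian inference using partial priors (BIPP) handles singular events such as catastrophic failures. Bayesian inference using imprecise probability with sets of priors (IPSP) handles regular events. Each returns the range of the posterior mean of a rate over a set of priors. A model checker [2] then maximises the failure probability over the resulting intervals, and a plan is accepted only if this maximum is small.

The design is modular, since the interval for a rate depends only on the knowledge and data about that rate. The models, however, reuse rates. In the underwater mission of [1], one catastrophic-damage rate governs the cleaning of every mooring chain. This raises the question of whether the estimators can be improved so that the verified bound always covers the posterior probability of failure.

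There is reason to hope so. If every rate labels one transition, an argument of Kalikow [3] shows that the interval from zero to the posterior mean is enough, however large the model is. The true rates do not have to lie in their intervals. One might therefore expect a moderate widening to cope with rates that are shared by a few transitions.

In this paper, we show that no such widening exists under exact interval analysis. With three transitions per rate, a closed interval that is valid for models of every size must contain the whole posterior. For the Gamma posteriors behind IPSP, this leaves only $(0,\infty)$, whatever has been observed. For BIPP priors whose $m$ cells cover the positive axis, the same conclusion about the upper endpoint holds with two transitions per rate. In that setting we also find, to leading order, how the endpoint must grow with the number of rates, and we show that no finite endpoint exists once a rate can label $m$ transitions.

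Section 2 states the results for singular and regular events. Section 3 illustrates them with the prior knowledge used in the underwater mission. Section 4 discusses related work and limitations, and Section 5 contains the proofs.

## 2 Robust Bayesian verification with shared rates

### 2.1 Quantitative verification

We work with finite continuous-time Markov chains (CTMCs) that have an initial state $s_0$, a rate matrix $\mathbf R$ and an absorbing state $\mathsf{damage}$.

**Definition 1.** The class $\mathcal M(k,d)$ consists of the CTMCs in which every transition rate is a positive constant or one of the unknown rates $\lambda_1,\dots,\lambda_d\in(0,\infty)$, and each $\lambda_i$ labels at most $k$ transitions. The *risk* $F(\boldsymbol\lambda)$ of such a model is its probability of reaching $\mathsf{damage}$.

Throughout, an *interval* is a nonempty set $I=[a,b]\cap(0,\infty)$ with $0\le a\le b\le\infty$. If every rate is assigned the interval $I$, exact interval analysis returns the *verified risk* $\sup_{I^d}F$.

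### 2.2 Enclosure of the posterior risk

Let $\boldsymbol\Lambda=(\Lambda_1,\dots,\Lambda_d)$ be distributed according to the posteriors of the rates. The posterior probability that the mission fails is then $\mathbb E F(\boldsymbol\Lambda)$.

**Definition 2.** Let $\mathcal P$ be a set of distributions on $(0,\infty)$. An interval $I$ *encloses* $\mathcal P$ on $\mathcal M(k,d)$ if

$$\mathbb E F(\boldsymbol\Lambda)\le\sup_{I^d}F \tag{1}$$

for every model in $\mathcal M(k,d)$ and all independent $\Lambda_1,\dots,\Lambda_d$ with laws in $\mathcal P$.

Enclosure says that a plan verified to fail with probability at most 5% also has posterior failure probability at most 5%, and likewise for every other threshold. It does not ask that $I^d$ contain the true rates.

### 2.3 Interval bounds for singular events

BIPP assumes that the prior $f$ is known only through $m\ge2$ constraints

$$f\big((\epsilon_{j-1},\epsilon_j]\big)=\theta_j>0,\qquad j=1,\dots,m, \tag{2}$$

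with $\sum_j\theta_j=1$. We use the default outer bounds $\epsilon_0=0$ and $\epsilon_m=\infty$ from [1]. After a time $t>0$ without the event, the posterior is proportional to $e^{-\lambda t}f(\mathrm d\lambda)$. Let $\mathcal P$ be the set of these posteriors. The BIPP upper estimate $\lambda_u$ is the supremum of their means.

Enlarging an interval preserves enclosure, so the least upper endpoint available to any estimator is

$$b(k,d)=\inf\{b>0:\ (0,b]\text{ encloses }\mathcal P\text{ on }\mathcal M(k,d)\},$$

with $b(k,d)=\infty$ if no finite $b$ works.

**Theorem 1.** *Fix $t>0$ and the constraints (2), with $\epsilon_0=0$ and $\epsilon_m=\infty$.*

1. *For every $d\ge1$, $b(1,d)=\lambda_u$.*
2. *If $2\le k<m$, then as $d\to\infty$,*
$$\ln d-\tfrac32\ln\ln d-O(1)\ \le\ t\,b(k,d)\ \le\ \ln d+(k-2)\ln\ln d+O(1).$$
3. *If $k\ge m$, then $b(k,d)=\infty$ for every $d\ge1$.*

*The implied constants depend only on $k$, $t$ and the constraints (2).*

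Part 1 is an application of Kalikow's argument, included to complete the classification.

The posterior mass above $b$ is $O(e^{-bt})$. Hence $(\ln d)/t$ is, to leading order, the endpoint that a union bound would use to place all $d$ true rates in their intervals. Part 2 shows that, with two transitions per rate, the weaker-looking requirement (1) already costs this much. In large enough models, the error caused by a fixed endpoint is almost total.

**Corollary 1.** *In the setting of Theorem 1, let $0<b<\infty$ and $\delta>0$. There are $\mu\in\mathcal P$, an integer $d$ and a model in $\mathcal M(2,d)$ such that $F\le\delta$ on $(0,b]^d$, while $\Pr(F(\boldsymbol\Lambda)\ge1-\delta)\ge1-\delta$ for independent rates with law $\mu$.*

Both statements are proved in Section 5.2.

### 2.4 Interval bounds for regular events

The preceding lower bounds use discrete priors, which (2) permits. IPSP instead has Gamma posteriors, which are smooth and become concentrated as observations accumulate. The next result shows that neither property helps.

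**Theorem 2.** *Let $\mu$ be any distribution on $(0,\infty)$, let $I$ be an interval with $\mu(I)<1$, and let $\delta>0$. There are an integer $d$ and a model in $\mathcal M(3,d)$ such that*

$$\sup_{I^d}F\le\delta\qquad\text{and}\qquad\Pr\big(F(\boldsymbol\Lambda)\ge1-\delta\big)\ge1-\delta, \tag{3}$$

*where $\Lambda_1,\dots,\Lambda_d$ are independent with law $\mu$. Consequently, an interval encloses $\{\mu\}$ on $\mathcal M(3,d)$ for all $d$ if and only if it has $\mu$-probability one.*

**Corollary 2.** *Let $\mu$ be a Gamma distribution and fix $k\ge3$. The only interval that encloses $\{\mu\}$ on $\mathcal M(k,d)$ for all $d$ is $(0,\infty)$. For each $d\ge2$ separately, some interval $(0,b]$ with $b=O(\ln d)$ does so.*

The proofs are given in Section 5.3. The results apply to every estimator that computes the interval for a rate from the prior knowledge and data about that rate alone, because such an estimator assigns equal intervals to rates with equal priors and data. In particular, they cover IPSP with any finite safety margin, and credible intervals of any fixed level below one.

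The probability of damage by time $T$ increases to $F$ as $T\to\infty$. Corollary 1 and the counterexample (3) therefore also hold for time-bounded risk with a sufficiently long horizon.

## 3 Results: Shared rates in a robotic mission

The mission in [1] involves six chains with a common damage rate. Before small random perturbations, the prior knowledge about this rate is

$$m=3,\qquad\epsilon_1=10^{-8},\qquad\epsilon_2=10^{-7},\qquad(\theta_1,\theta_2,\theta_3)=(0.88,\,0.10,\,0.02).$$

Here $k=6\ge m$. By Theorem 1, no finite interval is valid for all models with this prior knowledge and this amount of sharing. Any guarantee for the mission must use further properties of its particular model.

A six-state example shows the effect. Take $t=1$. Since $\lambda e^{-\lambda}\le1/e$,

$$\lambda_u\le\frac{0.98\,\epsilon_2+0.02/e}{0.98\,e^{-\epsilon_2}}<0.0076 .$$

We widen the upper endpoint more than 130-fold, to $b=1$. The model has the transitions $s_0\to s_1\to s_2\to\mathsf{damage}$, each with rate $\lambda$. Its other transitions have rate 1. They lead from $s_0$ and $s_1$ to $s_3$, from $s_2$ to an absorbing state $\mathsf{finish}$, and from $s_3$ to both $\mathsf{damage}$ and $\mathsf{finish}$. With $p=\lambda/(\lambda+1)$, the risk is

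$$F=\tfrac12+p^2\big(p-\tfrac12\big),$$

so the verified risk over $(0,1]$ is $1/2$.

The prior with masses $0.88$, $0.10$ and $0.02$ at $10^{-8}$, $2\cdot10^{-8}$ and $2$ satisfies (2), and it gives $\mathbb EF\approx0.5002$. This margin is small, but Lemma 3 below turns it into the gap (3) by adding independent rates, each still on three transitions.

## 4 Discussion & Conclusions

Zhao et al. [1] prove bounds on the posterior means of rates, and our results leave those theorems intact. We address the next step, from rate intervals to a bound on the posterior risk. For BIPP, the upper estimate $\lambda_u$ is optimal for this purpose when no rate is shared. Once rates are shared, no finite replacement works for all model sizes.

The closest positive results come from random walks in random environments. Kalikow [3] reproduces the averaged occupation times of a random chain with one auxiliary chain. Enriquez and Sabot [4, Proposition 2] bound the transition probabilities of that chain for Dirichlet environments, independently of the size of the domain. The auxiliary chain may give different values to two transitions that share a rate. Our results show that this feature cannot be removed by enlarging the intervals by a fixed amount.

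In risk analysis, Apostolakis and Kaplan [5] observed that substituting the mean of a shared parameter can underestimate risk. Borgonovo and Smith [6] study when nominal and expected risk coincide. The classical example, a squared failure rate, is repaired by using the root mean square instead of the mean. Theorem 2 goes beyond such comparisons with a point estimate, since it excludes every interval that omits posterior mass.

Gupta [7] and Petrik and Russel [8] show that Bayesian ambiguity sets can be smaller than credible regions when they exploit concavity or the structure of the decision problem. Schnitzer, Abate and Parker [9] obtain frequentist guarantees for models with shared parameters by dividing a confidence budget among the parametric expressions. Theorem 1 shows that, for BIPP priors, a dependence on the number of parameters is necessary even for a guarantee on the posterior expectation.

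Our constructions use the classical restart technique for computing rational functions of a coin's bias (see Mossel and Peres [10]). Lemma 2 combines the tensor-power trick with the ridge property of transforms of positive measures [11]. The additional ingredient is a way to carry two sign-changing products through the same three transitions.

The results have several limitations. The counterexamples are chosen after the posterior and the interval are known, and those achieving (3) are very large. We do not claim that the mission in [1] is verified incorrectly. The logarithmic law concerns the exact inequality (1), whose violation may be tiny at the stated model size. Our lower bounds do not apply to relaxations that let tied transitions vary independently [12]. Finally, we leave open whether Theorem 2 holds with two transitions per rate for Gamma posteriors, and whether the $O(\ln d)$ bound in Corollary 2 is tight.

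## 5 Methods

### 5.1 Model constructions

We describe models through their jump probabilities. A state with fixed jump probabilities uses these numbers as its rates. A *coin* for $\lambda_i$ with reference rate $\rho>0$ is a state with two outgoing transitions to fresh states: *heads*, with rate $\lambda_i$, and *tails*, with rate $\rho$. Heads has probability $\lambda_i/(\lambda_i+\rho)$, and each coin uses $\lambda_i$ on one transition.

A *witness* for $(I,\mu)$ is a model that almost surely ends in $\mathsf{damage}$ or in a second absorbing state $\mathsf{finish}$, and that satisfies

$$\sup_{I^d}F\le\tfrac12<\mathbb EF(\boldsymbol\Lambda)$$

for independent rates with law $\mu$. A witness violates (1).

A *trial* is an acyclic sub-model with three outcomes: $+$, $-$ and *abort*. We write $A=\Pr(+)+\Pr(-)$ and $B=\Pr(+)-\Pr(-)$. Both are functions of the rates.

**Lemma 1.** *For every trial and every $c>0$, there is a model with the same coins that almost surely ends in $\mathsf{damage}$ or $\mathsf{finish}$ and has risk*

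$$F=\frac12-\frac{cB}{2(1+cA)}.$$

*Proof.* The model runs in rounds. With probability $1/(1+c)$, a round ends the mission, choosing $\mathsf{damage}$ or $\mathsf{finish}$ with equal probability. Otherwise it runs the trial. Outcome $+$ leads to $\mathsf{finish}$, outcome $-$ leads to $\mathsf{damage}$, and abort returns to the initial state.

A round ends the mission with probability $(1+cA)/(1+c)>0$. It ends in $\mathsf{damage}$ with probability $(1+cA-cB)/(2(1+c))$. The risk is the ratio of the second probability to the first. ∎

To obtain a witness, it thus suffices to have $B\ge0$ on $I^d$ and $\mathbb E[B/(1+cA)]<0$ for some $c>0$. The next lemma supplies such a $c$.

**Lemma 2.** *Let $(Y_j,W_j)$, $1\le j\le n$, be independent copies of $(Y,W)$, where $Y$ is real and bounded and $W$ takes values in a compact subset of $(0,\infty)$. Put $M(y)=\mathbb E[YW^{-1/2-\mathrm iy}]$. If*

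$$|M(y)|^n>\cosh(\pi y)\,|M(0)|^n \tag{4}$$

*for some real $y$, then*

$$\Phi(c)=\mathbb E\,\frac{Y_1\cdots Y_n}{1+c\,W_1\cdots W_n}$$

*is negative for some $c>0$.*

*Proof.* For $w>0$ and $0<\operatorname{Re}z<1$, Euler's integral gives

$$\int_0^\infty\frac{c^{z-1}}{1+cw}\,\mathrm dc=\frac{\pi w^{-z}}{\sin\pi z}.$$

Take $z=\frac12+\mathrm iy$, so that $\sin\pi z=\cosh\pi y$. The boundedness assumptions justify Fubini's theorem, and independence yields

$$\int_0^\infty c^{-1/2+\mathrm iy}\,\Phi(c)\,\mathrm dc=\frac{\pi M(y)^n}{\cosh\pi y}.$$

If $\Phi\ge0$ everywhere, the modulus of the left side is at most its value at $y=0$, which is $\pi M(0)^n$. This contradicts (4). ∎

**Lemma 3.** *If $\mathcal M(k,d)$ contains a witness for $(I,\mu)$, then for every $\delta>0$ there are $d'$ and a model in $\mathcal M(k,d')$ that satisfies (3), with $d'$ in place of $d$.*

*Proof.* Add an initial step that goes directly to $\mathsf{finish}$ with a small probability. This multiplies $F$ by a constant slightly below one. We may therefore assume that $F\le\frac12-\gamma$ on $I^d$ and $\mathbb EF>\frac12+\gamma$, for some $\gamma>0$.

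Build a walk on the levels $-n,\dots,n$ that starts at $0$. Level $n$ is the new $\mathsf{damage}$ state and level $-n$ is the new $\mathsf{finish}$ state. Each interior level has its own $N$ copies of the witness, and each copy has its own unknown rates. Every rate still labels at most $k$ transitions. On each visit to a level, the walk runs one of that level's copies, chosen uniformly. It moves up if the copy ends in damage, and down otherwise.

Given the rates, the up-probability $p_\ell$ at level $\ell$ is the average risk of its $N$ copies. By the usual monotone coupling, the probability of absorption at $n$ is nondecreasing in each $p_\ell$. When all $p_\ell$ equal $p$, it is $1/(1+((1-p)/p)^n)$. Choose $n$ so that this value is at most $\delta$ for $p=\frac12-\gamma$, and hence at least $1-\delta$ for $p=\frac12+\gamma$.

When all rates lie in $I$, every $p_\ell$ is at most $\frac12-\gamma$, which gives the first part of (3). Under the posterior, the law of large numbers shows that all $2n-1$ values $p_\ell$ exceed $\frac12+\gamma$ with probability at least $1-\delta$ once $N$ is large. This gives the second part. ∎

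### 5.2 Proofs for singular events

Theorem 1 follows from four propositions. The first is Kalikow's argument [3, 4] in continuous time.

**Proposition 1.** *Let $\mathcal P$ be any set of distributions on $(0,\infty)$, and let $0<b<\infty$. Then $(0,b]$ encloses $\mathcal P$ on $\mathcal M(1,d)$ if and only if every member of $\mathcal P$ has mean at most $b$.*

*Proof.* For a single coin, (1) reads $\mathbb E[\Lambda/(\Lambda+\rho)]\le b/(b+\rho)$. Multiplying by $\rho$ and letting $\rho\to\infty$ gives $\mathbb E\Lambda\le b$.

Conversely, take a model in $\mathcal M(1,d)$, and discard its unreachable states and unused rates. Fix $\kappa>0$. Given the rates, let $G(s)\in(0,1/\kappa]$ be the expected time spent in $s$, discounted at rate $\kappa$. The vector $G$ is the unique solution of

$$G(s)\Big(\kappa+\sum_{s'}\mathbf R(s,s')\Big)=\mathbf 1_{s=s_0}+\sum_{s'}G(s')\mathbf R(s',s). \tag{5}$$

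If $\lambda_i$ labels a transition out of $s$, put $\hat\lambda_i=\mathbb E[\Lambda_iG(s)]/\mathbb E[G(s)]$. Taking expectations in (5) shows that $\mathbb EG$ solves (5) for the rates $\hat{\boldsymbol\lambda}$.

Let $u(s')\in[0,1]$ be the expected discount factor at the first visit to $s$, starting from $s'$. It does not depend on the rates out of $s$, and first-step analysis gives

$$G(s)=\frac{u(s_0)}{\kappa+\sum_{s'}\mathbf R(s,s')(1-u(s'))}.$$

Thus $G(s)$ is nonincreasing in $\lambda_i$. Chebyshev's association inequality, applied conditionally on the other rates, gives $0<\hat\lambda_i\le\mathbb E\Lambda_i\le b$.

The discounted risk $\kappa G(\mathsf{damage})$ increases to $F$ as $\kappa\downarrow0$. Hence $\mathbb E[\kappa G(\mathsf{damage})]\le F(\hat{\boldsymbol\lambda})\le\sup_{(0,b]^d}F$, and (1) follows by monotone convergence. ∎

In the next two propositions, $\mathcal P$ is the set of BIPP posteriors from Section 2.3.

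**Proposition 2.** *For every finite $b>0$, the class $\mathcal M(m,1)$ contains a witness for $((0,b],\mu)$ for some $\mu\in\mathcal P$.*

*Proof.* Define a polynomial of degree $m$ by

$$q(\lambda)=\begin{cases}(b-\lambda)\prod_{j=1,3,\dots,m-2}(\lambda-\epsilon_j)^2,&m\text{ odd},\\[1mm](b-\lambda)\,\lambda\prod_{j=2,4,\dots,m-2}(\lambda-\epsilon_j)^2,&m\text{ even}.\end{cases}$$

Then $q\ge0$ on $(0,b]$, and each of the first $m-1$ cells has an endpoint at which $q$ vanishes.

Place the prior mass $\theta_m$ at a point $x>\max(b,\epsilon_{m-1})$, so that $q(x)<0$. Place each other mass $\theta_j$ in its own cell, sufficiently close to a zero of $q$. The resulting posterior $\mu$ satisfies $\mathbb E[q(\Lambda)/(\Lambda+1)^m]<0$.

The model tosses up to $m$ coins with reference rate 1, stopping at the first tail. With $p=\lambda/(\lambda+1)$, it sees exactly $j$ heads with probability $\pi_j=p^j(1-p)$ for $j<m$, and $\pi_m=p^m$. These probabilities form a basis of the polynomials in $p$ of degree at most $m$. Since $\lambda^j/(\lambda+1)^m=p^j(1-p)^{m-j}$, we can write

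$$q(\lambda)/(\lambda+1)^m=\sum_jc_j\pi_j .$$

After $j$ heads, go to $\mathsf{damage}$ with probability $\frac12-\eta c_j$ and to $\mathsf{finish}$ otherwise, where $\eta>0$ is small. Then $F=\frac12-\eta\,q(\lambda)/(\lambda+1)^m$, so the model is a witness. ∎

**Proposition 3.** *There is a constant $C$, depending only on $t$ and (2), such that for all sufficiently large $b$ and all $d\ge Cb^{3/2}e^{bt}$, the class $\mathcal M(2,d)$ contains a witness for $((0,b],\mu)$ for some $\mu\in\mathcal P$.*

*Proof.* Write $\epsilon=\epsilon_{m-1}$ and assume $b\ge4\epsilon$.

*The trial.* The trial stores a sign, initially $+$, and processes $\lambda_1,\dots,\lambda_d$ in order. At step $i$ it tosses a coin for $\lambda_i$ with reference rate $b$. There is one such coin for each value of the sign, so $\lambda_i$ labels two transitions.

- On heads, it keeps the sign with probability $(1-\epsilon/b)/2$ and flips it otherwise.
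- On tails, it keeps the sign with probability $\epsilon/b$ and aborts otherwise.

The outcome is the final sign. In one step, the probabilities of keeping and of flipping the sign have sum $a$ and difference $g$, where

$$a(\lambda)=\frac{\lambda+\epsilon}{\lambda+b},\qquad g(\lambda)=\frac\epsilon b\cdot\frac{b-\lambda}{b+\lambda}.$$

Therefore $A=\prod_ia(\lambda_i)$ and $B=\prod_ig(\lambda_i)$. In particular, $B\ge0$ on $(0,b]^d$.

*The prior.* Let $h$ be the least length of the first $m-1$ cells, and put $y=8\pi\epsilon/h$. This number does not depend on $b$. On $(0,\epsilon]$ we have $(\ln a)'\ge1/(2\epsilon)-1/b\ge1/(4\epsilon)$, so $y\ln a$ increases by at least $2\pi$ across each of these cells.

Put $x=b+1/t$. For each $j<m$, we can choose $z_j\in(\epsilon_{j-1},\epsilon_j]$ such that

$$a(z_j)^{-\mathrm iy}=-a(x)^{-\mathrm iy}. \tag{6}$$

Let the prior have mass $\theta_j$ at $z_j$ and mass $\theta_m$ at $x$. Let $\mu$ be its posterior.

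*The restart parameter.* We apply Lemma 2 with $Y=g(\Lambda)$, $W=a(\Lambda)\in[\epsilon/b,1]$ and $n=d$. Put

$$U=\mathbb E[YW^{-1/2};\Lambda\ne x],\qquad V=-\mathbb E[YW^{-1/2};\Lambda=x].$$

Both are positive. We have $M(0)=U-V$, while (6) gives $|M(y)|=U+V$.

Since $a(x)\ge\frac12$, $|g|\le\epsilon/b$ and $g(z_j)\ge\frac35\,\epsilon/b$, we have $V/U=O(e^{-bt})$. So $V<U$ for large $b$. In the other direction, $|g(x)|=(\epsilon/b)/(2bt+1)$ and $\epsilon/b\le a\le1$ give

$$\frac UV\le\frac{(b/\epsilon)^{1/2}\,(2bt+1)\,e^{bt+1}}{\theta_m}=O(b^{3/2}e^{bt}).$$

Now $(U+V)/(U-V)\ge e^{2V/U}$ and $\cosh\pi y<e^{\pi y}$. Hence (4) holds whenever $d\ge\pi yU/(2V)$. Lemmas 2 and 1 then produce the witness. ∎

The matching upper bound holds for general posteriors.

**Proposition 4.** *Fix $0=e_0<e_1<\dots<e_k<\infty$. Let $J_j=(e_{j-1},e_j]$, and let $h$ be the least length of these cells. For $b\ge2e_k$, put*

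$$w(x)=\frac{2(x-b)}b\Big(\frac{2x}h\Big)^{k-1}.$$

*Suppose that every $\mu$ in a set $\mathcal P$ satisfies $\mu_*:=\min_j\mu(J_j)>0$ and*

$$\frac1{\mu_*}\int_{x>b}w(x)\,\mu(\mathrm dx)\le\frac{\ln2}d. \tag{7}$$

*Then $(0,b]$ encloses $\mathcal P$ on $\mathcal M(k,d)$.*

*Proof.* *Form of the risk.* We may assume that $F$ is not constant. Consider the states, other than $\mathsf{damage}$, from which $\mathsf{damage}$ is reachable. Their risks solve a linear system whose matrix has the total exit rates on its diagonal and the entries $-\mathbf R(s,s')$ elsewhere. The right side is $\mathbf R(s,\mathsf{damage})$.

Each $\lambda_i$ occurs linearly in at most $k$ equations. By Cramer's rule, $F=P/Q$, where $P$ and $Q$ have degree at most $k$ in each variable. By the directed matrix-tree theorem [13], the determinant $Q$ is the sum, over all cycle-free choices of one outgoing transition from each of these states, of the product of the chosen rates. Thus $Q$ is positive and nondecreasing in each variable.

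Let $F^*=\sup_{(0,b]^d}F$ and $H=F^*Q-P$. Then $0\le H\le Q$ on $(0,b]^d$, and we must show that $\mathbb E[H/Q]\ge0$.

*Extrapolation in one variable.* Fix $\mu\in\mathcal P$ and choose nodes $z_1<\dots<z_{k+1}$ as follows. Set $z_{k+1}=b$. For $j\le k$, draw $z_j$ independently from $\mu(\cdot\mid J_j)$ if $k-j$ is even, and let $z_j$ be the midpoint of $J_j$ otherwise. The first $k$ nodes are at least $h/2$ apart and at least $b/2$ away from $b$.

At a point $x>b$, the Lagrange coefficient of $z_j$ has sign $(-1)^{k+1-j}$. It is therefore negative exactly at the nodes drawn from $\mu$, and its modulus at those nodes is at most $w(x)$.

Average the Lagrange formula over the nodes. The negative terms combine into a measure on $(0,b]$ whose density with respect to $\mu$ is at most $L(x):=w(x)/\mu_*$. Hence there is a nonnegative measure $T_x$ on $(0,b]$, measurable in $x$, such that

$$p(x)=\int p\,\mathrm dT_x-L(x)\int_{(0,b]}p\,\mathrm d\mu \tag{8}$$

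for all polynomials $p$ of degree at most $k$. Taking $p=1$ shows that $T_x$ has mass at most $1+L(x)$.

*Extrapolation in all variables.* Define three finite nonnegative measures on pairs $(x,z)$:

$$\begin{aligned}\Gamma_0&=\mathbf 1_{x\le b}\,\mu(\mathrm dx)\,\delta_x(\mathrm dz),\\ \Gamma_1&=\mathbf 1_{x>b}\,\mu(\mathrm dx)\,T_x(\mathrm dz),\\ \Gamma_2&=\mathbf 1_{x>b}\,L(x)\,\mu(\mathrm dx)\,\mathbf 1_{z\le b}\,\mu(\mathrm dz).\end{aligned}$$

Under each of them, $z\le\min(x,b)$. For $\tau\in\{0,1,2\}^d$, let $V_\tau$ be the integral of $H(\mathbf z)/Q(\mathbf x)$ against $\bigotimes_i\Gamma_{\tau_i}$, where the $i$th factor is built from the law of $\Lambda_i$. The integrand lies in $[0,1]$, because $0\le H(\mathbf z)\le Q(\mathbf z)\le Q(\mathbf x)$.

Let $n(\tau)$ be the number of entries of $\tau$ equal to 2. Applying (8) to $H$ in every coordinate that exceeds $b$ gives

$$\mathbb E[H/Q]=\sum_\tau(-1)^{n(\tau)}V_\tau .$$

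Let $\tau'$ be obtained from $\tau$ by changing every 2 to 0, and put $\kappa=(\ln2)/d$. In the changed coordinates, replacing $x_i$ by $z_i$ inside $Q$ cannot decrease the integrand. Integrating out those $x_i$ and using (7) gives $V_\tau\le\kappa^{n(\tau)}V_{\tau'}$. Grouping the terms by $\tau'$, we obtain

$$\mathbb E[H/Q]\ge\big(2-(1+\kappa)^d\big)\sum_{\tau'\in\{0,1\}^d}V_{\tau'}\ge0 .\qquad∎$$

**Proof of Theorem 1.** Part 1 follows from Proposition 1, and part 3 from Proposition 2.

For the lower bound in part 2, set $tb=\ln d-\frac32\ln\ln d-C'$. If the constant $C'$ is large enough, Proposition 3 applies for all large $d$. Since $\mathcal M(2,d)\subseteq\mathcal M(k,d)$, it gives $b(k,d)\ge b$.

For the upper bound, $k<m$ allows us to take $e_j=\epsilon_j$ in Proposition 4. The normalising constant of the posterior cancels in (7). Uniformly over the priors satisfying (2), the left side of (7) is at most

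$$\frac{\sup_{x>b}w(x)e^{-xt}}{e^{-\epsilon_kt}\min_j\theta_j}=O\big(b^{k-2}e^{-bt}\big).$$

Thus (7) holds for $tb=\ln d+(k-2)\ln\ln d+C''$, when the constant $C''$ and $d$ are large enough. ∎

**Proof of Corollary 1.** Enlarge $b$ if necessary, take a witness from Proposition 3, and apply Lemma 3. ∎

### 5.3 Proofs for regular events

Condition (6) relies on our freedom to place atoms. For a given smooth posterior we need a different source of oscillation. We obtain it from a long product of factors that are negative only outside $I$.

**Lemma 4.** *Let $X$ be a bounded real random variable with $\mathbb E|X|>|\mathbb EX|$. There are $D\ge1$ and $u>0$ such that the product $Y$ of $D$ independent copies of $X$ satisfies*

$$\big|\mathbb E[Ye^{-\mathrm iuY}]\big|>|\mathbb EY| .$$

*Proof.* By continuity at $\nu=0$, we can fix $\nu\in(0,1)$ such that

$$\mathbb E|X|^{1+\nu}>|\mathbb EX|^{1-\nu}\,(\mathbb EX^2)^\nu . \tag{9}$$

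The integral $C_\nu=\int_0^\infty v^{-1-\nu}\sin v\,\mathrm dv$ converges absolutely and is positive. Rescaling and Fubini's theorem give

$$C_\nu\,\mathbb E|Y|^{1+\nu}=\int_0^\infty\mathbb E[Y\sin(uY)]\,\frac{\mathrm du}{u^{1+\nu}} .$$

Suppose that the conclusion fails for all $D$ and $u$. Then $|\mathbb E[Y\sin(uY)]|\le|\mathbb EY|$. This quantity is also at most $u\,\mathbb EY^2$. Hence

$$C_\nu\,\mathbb E|Y|^{1+\nu}\le\int_0^\infty\min\big(|\mathbb EY|,\,u\,\mathbb EY^2\big)\frac{\mathrm du}{u^{1+\nu}}=\frac{|\mathbb EY|^{1-\nu}(\mathbb EY^2)^\nu}{\nu(1-\nu)} .$$

Each moment of $Y$ here is the $D$th power of the corresponding moment of $X$. Taking $D$th roots and letting $D\to\infty$ contradicts (9). ∎

To use this oscillation in Lemma 2, the survival probability $A$ must depend on the product within each block of $D$ rates. At the same time, $B$ must accumulate the product over all blocks. A distribution on three states has two free coordinates, and this is enough to carry both products.

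**Proposition 5.** *Let $\rho>0$, $0<\eta\le1/6$ and $D,n\ge1$. For either choice of sign, put*

$$g(\lambda)=\pm\frac{\rho-\lambda}{2(\rho+\lambda)}. \tag{10}$$

*Split $Dn$ rates into $n$ blocks of size $D$, and let $Y_j$ be the product of $g$ over block $j$. There is a trial with three coins per rate for which*

$$A=\prod_{j=1}^n\frac{1+\eta Y_j}2,\qquad B=\frac1{2\cdot8^n}\prod_{j=1}^nY_j .$$

*Proof.* The trial stores one of three memory values. We write distributions of the memory as row vectors. Let $\Pi$ be the $3\times3$ matrix with all entries $1/3$, and put

$$S(x)=\Pi+x(\mathrm{Id}-\Pi).$$

Then $S(x)S(x')=S(xx')$. The matrices $S(\frac12)=(\mathrm{Id}+\Pi)/2$ and $S(-\frac12)=(3\Pi-\mathrm{Id})/2$ are stochastic.

*Processing a block.* For each rate $\lambda$ in the block, toss a coin with reference rate $\rho$, using one coin for each memory value. Update the memory by $S(\pm\frac12)$ on tails and by $S(\mp\frac12)$ on heads, with the sign chosen in (10). The combined update is $S(g(\lambda))$. Block $j$ therefore acts as $S(Y_j)$.

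*Linking the blocks.* Define the column vectors

$$\mathbf 1=(1,1,1)^\top,\qquad\varphi=(-1,0,1)^\top,\qquad\psi=(1,-2,1)^\top$$

and the row vectors $r=(\frac16,\frac13,\frac12)$ and $v=(\frac16,-\frac13,\frac16)$. They satisfy

$$r\mathbf 1=1,\quad r\varphi=\tfrac13,\quad r\psi=0,\qquad v\mathbf 1=0,\quad v\varphi=0,\quad v\psi=1 .$$

Moreover, $S(x)$ fixes $\mathbf 1$ and multiplies $\varphi$ and $\psi$ by $x$. Put

$$\chi=\tfrac12(\mathbf 1+3\eta\varphi),\qquad K=\chi r+\tfrac18\psi v .$$

The entries of $\chi$ lie in $[\frac14,\frac34]$, so those of $\chi r$ are at least $1/24$. The entries of $\psi v/8$ are at least $-1/24$. Thus $K$ is nonnegative, and its row sums $K\mathbf 1=\chi$ are less than one.

After each block, update the memory by $K$ and abort with the missing probability. The identities above give

$$r\,S(x)K=\frac{1+\eta x}2\,r,\qquad v\,S(x)K=\frac x8\,v .$$

*Start and output.* Start from the distribution $r+v=(\frac13,0,\frac23)$. After $n$ blocks, the sub-probability vector of the memory on runs that have not aborted is

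$$\omega=\Big(\prod_j\frac{1+\eta Y_j}2\Big)r+\Big(\prod_j\frac{Y_j}8\Big)v .$$

From memory value $\ell$, output $+$ with probability $\frac12+\frac14\psi_\ell$ and $-$ otherwise. Then $A=\omega\mathbf 1$ and $B=\frac12\omega\psi$, which are the stated values. ∎

**Proof of Theorem 2.** Since $\mu(I)<1$, there is an endpoint $\rho\in(0,\infty)$ of $I$ with positive mass strictly beyond it. Choose the sign in (10) so that $g$ is negative beyond this endpoint. Then $g\ge0$ on $I$, and $X=g(\Lambda)$ is negative with positive probability. By Lemma 3, it suffices to find a witness with at most three transitions per rate.

If $\mathbb EX<0$, a single coin with risk $\frac12-g$ is a witness. Otherwise $\mathbb E|X|>\mathbb EX=|\mathbb EX|$, and we take $D$, $u$ and $Y$ from Lemma 4.

Set $W=(1+\eta Y)/2$ and $y=u/\eta$, and define $M$ as in Lemma 2. As $\eta\downarrow0$, bounded convergence gives

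$$|M(y)|\to\sqrt2\,\big|\mathbb E[Ye^{-\mathrm iuY}]\big|,\qquad|M(0)|\to\sqrt2\,|\mathbb EY| .$$

We can therefore fix $\eta\in(0,1/6]$ with $|M(y)|>|M(0)|$. This also fixes $y$, and we then choose $n$ large enough for (4) to hold.

Use the trial of Proposition 5 with these values of $\rho$, $\eta$, $D$ and $n$. On $I^{Dn}$ every $Y_j$ is nonnegative, so $B\ge0$. Under the posterior, the pairs $(Y_j,(1+\eta Y_j)/2)$ are independent copies of $(Y,W)$. Lemma 2 gives $c>0$ with $\mathbb E[B/(1+cA)]<0$, and Lemma 1 turns the trial into a witness in $\mathcal M(3,Dn)$.

This proves (3) and the failure of enclosure. Conversely, if $\mu(I)=1$, then $\boldsymbol\Lambda\in I^d$ almost surely and (1) holds. ∎

**Proof of Corollary 2.** A Gamma density is positive on $(0,\infty)$, so the first statement follows from Theorem 2. For the second, let $\mu$ have shape $\alpha$ and rate $\beta$, and take $e_j=j$ in Proposition 4. The left side of (7) is $O(b^{k+\alpha-3}e^{-\beta b})$, so (7) holds for some $b=O(\ln d)$. ∎
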